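# A Dichotomy for Mixed-Integer Programming over Semialgebraic Cones: The Second-Order Cone Is Minimal and Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two extremal properties of second-order cone programming (SOCP) are proved. First, every closed convex semialgebraic cone that is not polyhedral represents the three-dimensional quadratic cone exactly, with rational data if it is defined over the rationals. Second, deciding whether a convex semialgebraic set, given by a formula with a fixed number of quantifier blocks, contains an integer point reduces in polynomial time to integer SOCP feasibility. This covers mixed-integer semidefinite programming, although the semidefinite cone has no SOCP representation. A dichotomy follows for every fixed closed convex cone that is semialgebraic over the rationals. Mixed-integer feasibility over products of the cone is NP-complete if the cone is polyhedral. Otherwise it is polynomial-time equivalent to integer SOCP feasibility, and PSPACE-hard. The complexity results concern exact feasibility in the Turing model, without explicit bounds on the variables.

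**Keywords:** second-order cone programming, mixed-integer conic programming, conic representation, computational complexity

## 1. Introduction and definitions

Much of the value of SOCP lies in the number of models that can be converted to it. Kuo and Mittelmann [11] carry out such conversions for inventory, location, portfolio, filter design and equilibrium problems. Their first model has integer variables, which they relax before rewriting its cost with hyperbolic constraints. This raises two questions. Could a different cone give a class strictly between linear programming and SOCP? And which models can be converted to SOCP if integer variables are kept? We answer both questions for semialgebraic models.

For continuous problems the limits of conversion are partly known. Scheiderer [17] showed that every closed convex semialgebraic set in the plane has an SOCP representation. Fawzi [8] showed that the cone of $3\times3$ positive semidefinite matrices has none. With integer variables, feasibility is in NP for linear constraints and one quadratic inequality [7]. For general convex semialgebraic sets, Khachiyan and Porkolab [10] gave an exponential-time algorithm. Tarasov and Vyalyi [20] simulated arithmetic circuits by exact semidefinite programs. Certain nonconvex extensions of integer linear programming were recently shown to be NEXP-complete [2, 21]. We know of no earlier classification of convex cones by the complexity of their mixed-integer problems.

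This section gives the definitions and the three main theorems. Section 2 proves the representation theorem. Section 3 shows how integer SOCP can carry out computations, and Section 4 uses this to convert convex integer problems. The dichotomy and some applications are in Section 5, followed by a summary.

We use the cone of the hyperbolic constraint,
$$Q=\{(x,y,w)\mid w^2\le xy,\ x,y\ge0\}.$$
A point lies in $Q$ exactly when $\|(x-y,2w)\|\le x+y$.

**Definition 1.1.** Let $\mathbb F$ be a subfield of $\mathbb R$. A set is *semialgebraic over* $\mathbb F$ if it is defined by a Boolean combination of polynomial inequalities with coefficients in $\mathbb F$. A *formula* is a prenex first-order formula over the reals whose polynomials have integer coefficients. Coefficients and exponents are written in binary.

**Definition 1.2.** For a closed convex cone $K$, a *$K$-system* is a system
$$Ax\le b,\qquad A_ix+b_i\in K,\quad i=1:k. \tag{1.1}$$
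A set is *$K$-representable over* $\mathbb F$ if it is a coordinate projection of the solution set of a $K$-system with data in $\mathbb F$. The problem $\mathrm{MI}(K)$ asks whether a given rational $K$-system has a solution in which specified variables are integers. The problem ISOCP asks whether a given rational system of linear and second-order cone constraints has a solution in which all variables are integers.

All reductions below are polynomial-time many-one reductions.

**Theorem 1.3 (minimality).** *Let $K$ be a closed convex cone that is semialgebraic over $\mathbb F$ and not polyhedral. Then $Q$ is $K$-representable over $\mathbb F$.*

**Theorem 1.4 (universality).** *Fix $\omega$. Given a formula with at most $\omega$ quantifier blocks that defines a set $Y\subseteq\mathbb R^n$, one can construct in polynomial time a $Q$-system with integer data, in variables $(y,u)$, such that*

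1. *every integer solution has $y\in Y$;*
2. *if $Y$ is convex and contains an integer point, then there is an integer solution.*

**Theorem 1.5 (dichotomy).** *Fix a closed convex cone $K$ that is semialgebraic over $\mathbb Q$. If $K$ is polyhedral, then $\mathrm{MI}(K)$ is NP-complete. Otherwise $\mathrm{MI}(K)$ is equivalent to ISOCP, is PSPACE-hard, and lies in EXP.*

Theorem 1.4 preserves feasibility but need not preserve every integer point of $Y$. Its auxiliary integers have exponentially many digits, so it is not intended as a practical reformulation.

## 2. Existence of a representation of the quadratic cone

In this section we prove Theorem 1.3. Representations correspond to factorizations of the slack function [9], which is $(t-u)^2$ for the parabola. We write this function as a positive combination of slack functions of $K$. The idea of working in a tensor product of function rings is due to Scheiderer [17], who used it in the opposite direction.

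**Lemma 2.1.** *Under the assumptions of Theorem 1.3, there are a convex cone $C\subseteq\mathbb R^3$ that is $K$-representable over $\mathbb F$, an open interval $I$, and an analytic function $f$ on $I$ with $f''>0$, such that for all $a\in I$,*
$$(1,a,f(a))\in C,\qquad x_2-f(a)x_0-f'(a)(x_1-ax_0)\ge0\quad\text{for all }x\in C. \tag{2.1}$$
*Moreover, $P(a,f(a))=0$ and $P_y(a,f(a))\neq0$ on $I$ for an irreducible $P\in\mathbb F[x,y]$.*

**Proof:** Some coordinate projection maps the span of $K$ bijectively onto a space $\mathbb R^d$. We may therefore assume that $K$ is full-dimensional in $\mathbb R^d$.

The boundary of $K$ is a topological manifold of dimension $d-1$ and a finite union of connected analytic manifolds [4]. The pieces of dimension $d-1$ are open in the boundary, and their union is dense in it. If each of them lay in a hyperplane, finitely many supporting hyperplanes would cover the boundary, and $K$ would be polyhedral.

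Hence, after a signed permutation of the coordinates, $K$ agrees near some point with the epigraph of an analytic convex function $\varphi$ that is not affine. Choose rational $p,v$ with $v^T\nabla^2\varphi(p)v>0$, and set
$$f(a)=\varphi(p+av),\qquad C=\{x\mid (x_0p+x_1v,\,x_2)\in K\}.$$
Supporting hyperplanes of $K$ pass through the origin, which gives (2.1) for $a$ near $0$.

The graph of $f$ lies on the boundary of a planar set that is semialgebraic over $\mathbb F$. A nonzero polynomial over $\mathbb F$ therefore vanishes on it. By analyticity, so does an irreducible factor $P$. The polynomials $P$ and $P_y$ have finitely many common zeros, which we avoid when choosing $I$. □

The curve $P=0$ contains no line over the algebraic closure of $\mathbb F$. Otherwise all its components, being conjugate, would be lines, contrary to $f''>0$. Every tangent thus meets the curve in finitely many points.

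Consider the pairs of points $(x,y),(x',y')$ on the curve such that $P_y(x',y')\ne0$ and $(x,y)$ lies on the tangent at $(x',y')$. These pairs form a variety of dimension at most one. Hence some nonzero $G\in\mathbb F[x,x']$ satisfies
$$G(x,x')=0 \tag{2.2}$$
for all such pairs. By the Nullstellensatz this holds over every extension field of $\mathbb F$.

Let $\mathcal A$ be the set of functions $a(t)=r+st$, where $r$ and $s$ each range over $\deg G+1$ rational values. We choose these values so that $s\neq0$ and $a(t)\in I$ for $|t|<1$. Let $E$ be the field of meromorphic functions on $(-1,1)$ generated over $\mathbb F$ by $t$ and the functions $f(a)$, $a\in\mathcal A$. It is algebraic over $\mathbb F(t)$. It is closed under differentiation, since $f'=-P_x/P_y$.

Put $R=E\otimes_{\mathbb F}E$. Let $\pi:R\to E$ be the multiplication map and $\mathfrak d$ its kernel. This is a maximal ideal, generated by the elements $b\otimes1-1\otimes b$. Define
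$$\delta=t\otimes1-1\otimes t,$$
$$D_a=f(a)\otimes1-1\otimes f(a)-(1\otimes f'(a))(a\otimes1-1\otimes a),$$
and let $J$ be the ideal generated by the $D_a$, $a\in\mathcal A$.

**Lemma 2.2.** *The only maximal ideal of $R$ containing $J$ is $\mathfrak d$.*

**Proof:** Let $\mathfrak m\supseteq J$ be maximal. The two tensor factors give embeddings $\sigma,\tau:E\to R/\mathfrak m$ over $\mathbb F$. The points $(\sigma a,\sigma f(a))$ and $(\tau a,\tau f(a))$ lie on the curve, and $P_y$ is nonzero at both. The relation $D_a\in\mathfrak m$ says that the first point lies on the tangent at the second. By (2.2),
$$G(r+s\,\sigma t,\ r+s\,\tau t)=0$$
on the chosen grid, and hence identically in $(r,s)$.

If $\sigma t\ne\tau t$, this linear substitution is invertible, which contradicts $G\ne0$. Thus $\sigma t=\tau t$, and $\sigma a=\tau a$ for all $a\in\mathcal A$. Now $D_a\in\mathfrak m$ gives $\sigma f(a)=\tau f(a)$. Therefore $\sigma=\tau$ and $\mathfrak m=\mathfrak d$. □

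**Lemma 2.3.** *There are finitely many $a_j\in\mathcal A$ and $\mu_j,\lambda_j\in E$, and rationals $-1<\alpha<\beta<1$, such that $\mu_j,\lambda_j$ are analytic and positive on $[\alpha,\beta]$ and*
$$\delta^2=\sum_j(\mu_j\otimes\lambda_j)D_{a_j}. \tag{2.3}$$

**Proof:** We first show that $\delta$ generates the maximal ideal of the localization $R_{\mathfrak d}$. Let $b\in E$ satisfy the irreducible equation $N(t,b)=0$. Subtracting the two copies of this equation in $R$ gives
$$0=\delta U+(b\otimes1-1\otimes b)W$$
with $U,W\in R$ and $\pi(W)=N_y(t,b)\ne0$. Hence $b\otimes1-1\otimes b\in\delta R_{\mathfrak d}$.

Taylor expansion defines a ring homomorphism
$$T:R\to E[[h]],\qquad T(b\otimes c)=c\sum_{i\ge0}b^{(i)}h^i/i!.$$
Its constant term is $\pi$, so it extends to $R_{\mathfrak d}$. Since $T(\delta)=h$, induction shows that $T(q)=O(h^i)$ implies $q\in\delta^iR_{\mathfrak d}$. For $a=r+st$ we have
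$$T(D_a)=c_ah^2+O(h^3),\qquad c_a=s^2f''(a)/2>0.$$
Thus $D_a$ is $\delta^2$ times a unit of $R_{\mathfrak d}$. The element
$$q=\delta^2-\frac1{|\mathcal A|}\sum_a(1\otimes c_a^{-1})D_a$$
has $T(q)=O(h^3)$. Consequently $vq\in\mathfrak dJ$ for some $v\in R\setminus\mathfrak d$. By Lemma 2.2, the only maximal ideal containing $\mathfrak dJ$ is $\mathfrak d$. So $v$ is invertible modulo $\mathfrak dJ$, and $q\in\mathfrak dJ$. We obtain
$$\delta^2=\sum_ag_aD_a,\qquad \pi(g_a)=\frac1{|\mathcal A|c_a}>0.$$

Write each $g_a$ as $\sum_ib_i\otimes c_i$, and choose $t_0$ at which all these functions are analytic. For a fixed $a$, the real vectors $b(t_0)$ and $c(t_0)$ have a positive inner product. Let $e$ be the all-ones vector. Take an invertible matrix $S$ that maps $b(t_0)$ to $e$ and $c(t_0)^\perp$ to $e^\perp$. Then $Sb(t_0)$ and $S^{-T}c(t_0)$ are positive vectors. This is an open condition, so it also holds for some rational $S$. For that matrix,
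$$g_a=\sum_i(Sb)_i\otimes(S^{-T}c)_i,$$
and all factors are positive near $t_0$. □

**Proof of Theorem 1.3:** Let $V$ be the $\mathbb F$-span of $1,t,t^2$ and all functions $\mu_j$, $\mu_ja_j$, $\mu_jf(a_j)$. Consider the $\mathbb F$-linear maps $\ell:V\to\mathbb R$ such that
$$\big(\ell(\mu_j),\ \ell(\mu_ja_j),\ \ell(\mu_jf(a_j))\big)\in C\quad\text{for all }j. \tag{2.4}$$
With the values of $\ell$ on a basis as real variables, this is a $C$-system over $\mathbb F$. By (2.1), every nonnegative multiple of evaluation at a point of $[\alpha,\beta]$ is a solution.

Conversely, let $\ell$ be a solution. Apply the map $b\otimes c\mapsto\ell(b)c$ to (2.3), which is an identity in $V\otimes_{\mathbb F}E$, and evaluate at $u\in[\alpha,\beta]$. Each term on the right is nonnegative by (2.1). Hence
$$\ell(t^2)-2u\,\ell(t)+u^2\ell(1)\ge0\qquad(\alpha\le u\le\beta). \tag{2.5}$$
Set
$$x=\ell((t-\alpha)^2),\quad y=\ell((\beta-t)^2),\quad z=\ell((t-\alpha)(\beta-t)).$$
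For $\xi,\eta\ge0$, the polynomial $\xi(t-\alpha)-\eta(\beta-t)$ is a multiple of $t-u$ for some $u\in[\alpha,\beta]$. So (2.5) gives $\xi^2x-2\xi\eta z+\eta^2y\ge0$. It follows that $x,y\ge0$ and $z\le\sqrt{xy}$.

The multiples of evaluations attain every triple $(x,y,\sqrt{xy})$ with $x,y\ge0$. Adding the inequalities $-z\le w\le z$ and projecting onto $(x,y,w)$ therefore gives exactly $Q$. □

**Example 1.** Let $f(a)=a^3$ for $a>0$. The two substitutions $a=1\pm t$ suffice, and (2.3) expresses the identity $(1+t)^3+(1-t)^3=2+6t^2$.

## 3. Computation by integer SOCP

### 3.1. Programs

**Definition 3.1.** A *program* is a sequence of stages. Each stage introduces new integer unknowns and imposes polynomial equations and non-strict inequalities with integer coefficients. Some unknowns are called *registers*. Each register $x$ has a companion unknown $\hat x$ in the same stage. We require:

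1. Every monomial is a product of at most two registers of earlier stages and at most one unknown of the current stage.
2. For all integer values of the earlier registers, every integer solution of a stage satisfies $\hat x=x^2$ for each of its registers.

A *run* is an integer solution of all stages.

Let $p,q$ be earlier registers. If $\gamma$ is an integer constant, $p\pm q$ or $pq$, the stage $x=\gamma$, $\hat x=\gamma x$ computes $\gamma$. The stage
$$0\le p-qx\le q-1,\qquad 0\le q^2\hat x-2pqx+p^2\le q^2-1$$
requires $q\ge1$ and computes $x=\lfloor p/q\rfloor$. Its second expression equals $q^2(\hat x-x^2)+(p-qx)^2$, which forces $\hat x=x^2$. We call these stages *arithmetic*. The stage $0\le x\le1$, $\hat x=x$ *guesses* a bit.

**Lemma 3.2.** *Given a program and $m$ in unary, one can construct in polynomial time a $Q$-system with integer data such that every integer solution contains a run, and every run with all absolute values at most $2^{2^m}$ extends to an integer solution.*

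**Proof:** Let $e=m+4$. Impose
$$s_0=2,\quad 2t_0=s_e,\quad t_e=1,\qquad s_{j-1}^2\le s_j,\quad t_{j-1}^2\le s_et_j\quad(j=1:e).$$
Then $s_j\ge2^{2^j}$ and $t_j/s_e\ge2^{-2^j}$. The latter gives $s_e\le2^{2^e}$, so $s_j=2^{2^j}$ for all $j$. The integers $t_j=s_e/s_j$ complete a solution.

With $M=s_{m+2}$, we now have variables fixed at $M$, $M^2$ and $M^4$. The hyperbolic constraints $w^2\le M^2\cdot M^4$ and $(M^2)^2\le Mw$ fix $w=M^3$.

Suppose three variables have the values $(M,Ma,Ma^2)$ for an integer $a$. We call them a *multiplier* for $a$. The two hyperbolic constraints
$$(Ma+u)^2\le M(Ma^2+2v+1),\qquad (Ma-u)^2\le M(Ma^2-2v+1) \tag{3.1}$$
are equivalent to $2|v-au|\le1-u^2/M$. For integers $u,v$, they hold exactly when $v=au$ and $u^2\le M$.

The triple $(M,M^2,M^3)$ is a multiplier for $M$. For each register $x$, use it in (3.1) to form the triple $(M,Mx,M\hat x)$. Using these triples, replace each monomial of the program by at most two applications of (3.1). All constraints of the program then become linear.

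Consider an integer solution and argue by induction over the stages. If the earlier triples are multipliers, the monomials of the current stage have their correct values. The stage is then satisfied, so $\hat x=x^2$ and the new triples are multipliers too. Conversely, in a run with the stated bound, every argument $u$ of (3.1) has $u^2\le(2^{2^m})^4=M$. □

### 3.2. Computations in small space

Let $\phi$ map a string $w$ and a tuple $x$ of integers to a tuple of integers. The sizes of both tuples are assumed to be given in unary as part of $w$. We call $\phi$ *small-space* if a Turing machine with read-only input and write-only output computes it in work space polynomial in $|w|$ and the logarithm of the bit length of $x$. Iterated sums and products, integer division and determinants are small-space [5, 6]. So is any fixed composition of small-space functions.

Bertoni, Mauri and Sabadini [3] showed that unit-cost integer arithmetic with division simulates polynomial space. We need a stronger statement, in which the input is itself an arbitrary integer of exponential length.

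**Lemma 3.3.** *Let $\phi$ be small-space. Given $w$, and $m$ in unary, one can construct in polynomial time a sequence of arithmetic stages that computes $\phi(w,x)$ whenever all $|x_i|<2^{2^m}$.*

**Proof:** Call a sequence of arithmetic stages *short* if it can be constructed in time $\mathrm{poly}(|w|,m)$. Powers $2^j$ with $j\le2^{\mathrm{poly}}$ have short sequences, by repeated squaring. By shifting and concatenating, we may assume that the input and the output are single nonnegative integers.

We use the following evaluation rule, attributed to Bshouty in [13]. If a polynomial $p$ has nonnegative integer coefficients, $b\ge0$ and $B>p(b)+b$, then
$$p(b)=p(B)\bmod(B-b). \tag{3.2}$$

*Step 1: truth tables.* A Boolean function $f$ of $n\ge1$ bits has the table $f(X)=\sum_{i<N}f_iX^i$, where $N=2^n$. At a base $b$, the constant $1$ has the table $\prod_i(1+b^{2^i})$, and bit $j$ has the table $b^{2^j}\prod_{i\ne j}(1+b^{2^i})$. Negation is a subtraction.

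For conjunction, suppose that $f(B)$ and $g(B)$ are known, where $B\ge b^{N^3}$ and $b\ge4$. Put $y=b^N$. Rule (3.2) gives $f(by)$ and $g(y^{N-1})$, and
$$f(by)\,g(y^{N-1})\equiv\sum_{i,j}f_ig_jb^i\,y^{(i-j)\bmod N}\pmod{y^N-1}.$$
Each power of $y$ on the right has a coefficient at most $\sum_{i<N}b^i<y-1$. Reducing modulo $y^N-1$ and then modulo $y$ therefore gives $\sum_if_ig_ib^i$. This is the table of $f\wedge g$ at base $b$. All other tables are moved to base $b$ by (3.2).

Division with remainder by $b^{N/2}$ gives the two restrictions of the most significant bit. A quantifier over that bit is then a conjunction or a disjunction.

Now take a prenex quantified Boolean formula with $\tau$ connectives and quantifiers. Order its bits so that the free ones are least significant and the innermost ones most significant. Start at the base $4^{N^{3(\tau+1)}}$, and take the $N^3$-th root of the base at each operation. All these bases are known powers of two. A last use of (3.2) gives the table of the formula at base $2$.

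Polynomial-space predicates have such formulas of polynomial size [19]. Hence a nonnegative integer with $2^{\mathrm{poly}}$ bits has a short sequence whenever its bits are uniformly computable in polynomial space.

*Step 2: reading the input.* Let $s=m+2$. By Chebyshev's estimate, the primes $p<2^s$ have a product larger than $2^{2^m}$. Define a Boolean function of $2s$ bits by
$$\chi_x(p,r)=1\iff p\text{ is prime and }r=x\bmod p.$$
We compute its table $\chi_x(b)$ from $x$, for a prescribed base $b=2^j$ with $1\le j\le2^{\mathrm{poly}}$.

We have $\chi_x(b)=\sum_pF_p(x)$, where $F_p$ is a positive integer function of period $p$. Put $S=b^{4^s}>\chi_x(b)$ and $e=s+\log_2S$. Define
$$h_p(x)=\lceil p^eF_p(x)/S\rceil,\qquad h(x)=\sum_ph_p(x)/p^e.$$
Then $0\le Sh(x)-\chi_x(b)<1$. Hence $0\le h(x)<1$ and $\chi_x(b)=\lfloor Sh(x)\rfloor$.

Let $\Delta$ be the forward difference operator. By the binomial theorem, $\Delta^p$ maps an integer function of period $p$ to $p$ times another such function. (This is the observation behind Mahler's expansion [14].) So $\Delta^ih$ is integer-valued for $i\ge D=2^se$. Newton's formula gives
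$$h(x)\equiv\sum_{i<D}\Delta^ih(0)\binom xi\pmod1.$$
Multiply this polynomial by $C=D!\prod_pp^e$, and reduce its coefficients modulo $C$. The result is a polynomial $q$ with coefficients in $\{0,\dots,C-1\}$ such that
$$Ch(x)=q(x)\bmod C.$$

Choose a power of two $B$, with $2^{\mathrm{poly}}$ bits, that exceeds $q(x)+x$ for all $0\le x<2^{2^m}$. The integers $C$ and $q(B)$ do not depend on $x$. They arise from a fixed number of rounds of iterated sums, products and divisions on data of length $2^{\mathrm{poly}}$. Their bits are thus computable in polynomial space, and Step 1 supplies both integers. Rule (3.2) now gives $q(x)$, and hence $\chi_x(b)$.

*Step 3: simulation.* By Chinese remaindering, the bits of $x$ are computable in polynomial space with the oracle $\chi_x$. The same then holds for the bits of $\phi(w,x)$.

The reachability formula of [19] uses the transition relation only once. It therefore expresses "bit $i$ of $\phi(w,x)$ is one" by a prenex formula with free bits $i$ and a single oracle atom $\chi_x(u)$, where $u$ is the innermost block. If there are $n$ bits in all, the table of this atom at a base $b$ is
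$$\chi_x\big(b^{2^{n-2s}}\big)\prod_{i<n-2s}(1+b^{2^i}).$$
Step 2 computes it at the starting base. Step 1 then gives the table of the formula at base $2$, which is $\phi(w,x)$. □

### 3.3. Shortest vectors

Lattice reduction is not known to be small-space, so it needs a stage of its own. We use Banaszczyk's transference theorem [1]: if a full-rank lattice in $\mathbb R^k$ has shortest nonzero length $\lambda$, then every point of $\mathbb R^k$ is within distance $k/(2\lambda)$ of the dual lattice.

In the next two lemmas the input entries have at most $2^m$ bits. We say that a program *can output* a value if some run does so using numbers of $2^{\mathrm{poly}(k,m)}$ bits. Nothing is claimed about the other runs. Both programs are constructed in time $\mathrm{poly}(k,m)$.

**Lemma 3.4.** *There is a program that, given a nonsingular $B\in\mathbb Z^{k\times k}$, can output any $c\in\mathbb Z^k\setminus\{0\}$ minimizing $\|Bc\|$.*

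**Proof:** Write $|\cdot|$ for the largest absolute value of an entry. Consider a stage with earlier registers $A,B\in\mathbb Z^{k\times k}$, $g\in\mathbb Z^k$ and $d,\rho\in\mathbb Z$. Its unknowns are a vector $x$ of registers and matrices $X,V$, with $\hat x_i=X_{ii}$. It imposes
$$\begin{gathered}
d\ge1,\quad\rho\ge1,\quad AB=dI,\quad |Bx-g|\le\rho,\\
|BXB^T-Bxg^T-gx^TB^T+gg^T|\le\rho^2,\\
2k\,|3\rho VA-dI|\le d.
\end{gathered} \tag{3.3}$$

We check the second condition of Definition 3.1. The matrix in the second line is
$$B(X-xx^T)B^T+(Bx-g)(Bx-g)^T,$$
so $|B(X-xx^T)B^T|\le2\rho^2$. By the third line, $W=VB^{-1}$ satisfies $|3\rho W-I|\le1/(2k)$. Thus $W$ is nonsingular and its absolute row sums are at most $1/(2\rho)$. It follows that
$$|V(X-xx^T)V^T|\le1/2.$$
This integer matrix must vanish. Since $V$ is nonsingular, $X=xx^T$.

The program first multiplies $B$ by $3k^2$, so that the shortest length $\lambda$ is at least $3k^2$. It computes $d=(\det B)^2$ and $A=dB^{-1}$ by Lemma 3.3. It guesses $j$ in binary and an integer vector $h$ with $|h|\le6k^2$. It then sets $\rho=2^j$ and $g=\rho h$, and applies (3.3).

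Choose the guesses so that $3k^2\rho\le\lambda<6k^2\rho$ and $|Bc-g|\le\rho$. By transference, each $e_i/(3\rho)$ is within $1/(6k\rho)$ of the dual lattice, where $e_i$ is the $i$-th unit vector. These dual vectors are the rows of a matrix $VB^{-1}$ with $V$ integral. Together with $x=c$ and $X=cc^T$, this satisfies (3.3). Finally $|V|\le|B|$, and Cramer's rule bounds the length of $c$. □

**Lemma 3.5.** *There is a program that, given a primitive $c\in\mathbb Z^k$, can output a unimodular $U$ with $c^TU=e_1^T$. The entries of $U$ and $U^{-1}$ have $O(k\log(2\|c\|))$ bits.*

**Proof:** Consider a pair $(a,b)$ with $b\ne0$. The nonzero integer minimizers of $\|(2b(bu-av),v)\|$ are $\pm(a,b)/\gcd(a,b)$. Call one of them $(a',b')$. Next minimize
$$\|(4b'(a'u+b'v-w),\ 4u,\ 3b'w)\|$$
over nonzero integer $(u,v,w)$. A Bézout relation with $|u|\le|b'|/2$ gives a length at most $\sqrt{13}\,|b'|$. Every minimizer therefore has $a'u+b'v=w$, $|u|<|b'|$ and $|w|\le1$. The case $w=0$ would force $u=v=0$, so we may take $w=1$.

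Two uses of Lemma 3.4 thus give the unimodular matrix $\begin{pmatrix}u&-b'\\v&a'\end{pmatrix}$. It maps the row $(a,b)$ to $(\pm\gcd(a,b),0)$, and its entries are at most $|a|+|b|$ in absolute value.

Apply this to the coordinates $(1,2),\dots,(1,k)$ in turn, and correct the final sign. When $b=0$, run the step on $(0,1)$ and use the identity matrix in place of its result. These case distinctions are small-space. □

## 4. Conversion of convex integer problems

We use the following results. In both, the number of quantifier blocks is fixed.

**(A)** Suppose a formula of length $L$ defines a convex set. Whether the set contains an integer point can be decided in time $2^{\mathrm{poly}(L)}$. If it does, it contains one with $2^{\mathrm{poly}(L)}$ bits [10].

**(B)** Suppose a formula has length $L$, apart from integer parameters with $\ell$ bits. Its quantifiers can be eliminated, and a sentence can be decided, in parallel time $\mathrm{poly}(L,\log\ell)$ [16]. The roots of an integer polynomial can be approximated in parallel time polylogarithmic in the degree, the coefficient length and the number of digits requested [15]. Up to a polynomial, the same bounds hold for work space.

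By (B), a real number defined uniquely by such a formula can be approximated to $\ell$ digits in space $\mathrm{poly}(L,\log\ell)$. Indeed, it is a root of one of the nonzero polynomials obtained by elimination. One approximates all their roots and decides which approximation is close enough.

The next lemma is a form of Lenstra's branching step [12]. It allows sets that are neither closed nor full-dimensional. We write $\mathbb B$ for the Euclidean unit ball.

**Lemma 4.1.** *Let $R\ge1$ be an integer, and let $Z\subseteq R\mathbb B\subset\mathbb R^k$ be convex and contain an integer point. Put*
$$\varepsilon=\tfrac12(2R)^{-k},\qquad\eta=\frac{\varepsilon}{4kR}.$$
*Let $z+A\mathbb B$ be the ellipsoid of largest volume in $Z_\varepsilon=\operatorname{cl}Z+\varepsilon\mathbb B$. Suppose $\|\tilde A-A\|\le\eta$ and $\|\tilde z-z\|\le\eta$. Then $\tilde A$ is nonsingular. If $c\in\mathbb Z^k\setminus\{0\}$ minimizes $\|\tilde A^Tc\|$, then $\|c\|\le1/\eta$, and $Z$ contains an integer point $v$ with*
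$$|c^T(v-\tilde z)|\le2k^2+1.$$

**Proof:** By John's theorem, $Z_\varepsilon\subseteq z+kA\mathbb B$. The singular values of $A$ therefore lie in $[\varepsilon/k,\,2R]$, and
$$\tfrac34\|A^Tx\|\le\|\tilde A^Tx\|\le\tfrac54\|A^Tx\|\quad\text{for all }x.$$
Let $\lambda$ be the shortest nonzero length in $A^T\mathbb Z^k$. Then $\|A^Tc\|\le2\lambda\le4R$. This gives $\|c\|\le1/\eta$ and $|c^T(z-\tilde z)|\le1$. It remains to find an integer point $v\in Z$ with
$$\lambda\,\|A^{-1}(v-z)\|\le k^2. \tag{4.1}$$

If $\lambda\le k$, every integer point of $Z$ satisfies (4.1).

If $\lambda>k$, transference gives $v\in\mathbb Z^k$ with $\|A^{-1}(v-z)\|\le k/(2\lambda)<1/2$, so (4.1) holds. Minkowski's bound $\lambda\le\sqrt k\,|\det A|^{1/k}$ gives $|\det A|\ge1$. The smallest singular value of $A$ is then at least $(2R)^{1-k}\ge4\varepsilon$. Hence
$$v+2\varepsilon\mathbb B\subseteq z+A\mathbb B\subseteq\operatorname{cl}Z+\varepsilon\mathbb B.$$
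Comparing support functions gives $v+\varepsilon\mathbb B\subseteq\operatorname{cl}Z$. A convex set contains the interior of its closure, so $v\in Z$. □

Let a formula $\Phi$ of length $L\ge n$ define $Y$. Let $R_0=2^{2^{\mathrm{poly}(L)}}$ bound the norm of the point in (A). The number $m$ below is fixed in the proof.

**Algorithm 4.2.** Set $y=0$, $T=I_n$ and $R=R_0$. For $k=n,n-1,\dots,1$:

1. For $Z=\{v\in\mathbb R^k\mid \|v\|\le R,\ y+Tv\in Y\}$, compute $\tilde A,\tilde z$ as in Lemma 4.1, with entries in $(\eta/k)\mathbb Z$.
2. Find $c\in\mathbb Z^k\setminus\{0\}$ minimizing $\|\tilde A^Tc\|$, and a unimodular $U$ with $c^TU=e_1^T$.
3. Guess an integer $j$ with $|j|\le2k^2+2$, and set $\beta=\lfloor c^T\tilde z\rfloor+j$.
4. Replace $y$ by $y+\beta TUe_1$. Then replace $T$ by the last $k-1$ columns of $TU$, and $R$ by $R\,\|U^{-1}\|_F^2$.

Finally, require that all $|y_i|<2^{2^m}$ and that $\Phi(y)$ is true.

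**Proof of Theorem 1.4:** We first express Algorithm 4.2 as a program. Normalize $A$ to be lower triangular with positive diagonal. If $Z$ is nonempty and convex, then $(A,z)$ is the unique maximizer of $\prod_iA_{ii}$ subject to
$$\forall p\ \big(\|p\|<1\ \Rightarrow\ \exists v\in Z:\ \|z+Ap-v\|<\varepsilon\big).$$
Each entry of $(A,z)$ is thus defined by a formula with a bounded number of quantifier blocks. The formula has length $\mathrm{poly}(L)$ apart from the parameters $y,T,R,1/\varepsilon$. By (B), Step 1 is small-space. Its output may be arbitrary when $Z$ is empty or not convex.

The evaluation of $\Phi(y)$ and the computations in Steps 3 and 4 are also small-space. Lemma 3.3 applies to all of these. Step 2 uses Lemmas 3.4 and 3.5, since a shortest vector is primitive. Step 3 guesses $O(\log(2n))$ bits.

In every run, the final vector $y$ is integral and lies in the range where the evaluation of $\Phi$ is correct. Hence $y\in Y$, whatever happened in the earlier stages.

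Now let $Y$ be convex and contain an integer point. By (A), the first set $Z$ contains an integer point. Suppose the current set $Z$ does. Choose a run that performs Step 2 correctly. By Lemma 4.1, we can guess $j$ so that $\beta=c^Tv$ for an integer point $v\in Z$. Then $U^{-1}v=(\beta,v')$, and $v'$ is an integer point of the next set $Z$. After the last round, $y\in Y$.

In this run, Lemmas 4.1 and 3.5 show that one round multiplies the largest bit length in $y,T,R$ by at most $(2n)^{O(1)}$. So there is an $m=\mathrm{poly}(L)$ such that the inputs of all subroutines, in all rounds, have fewer than $2^m$ bits. We use this $m$ throughout. The program then has polynomial size.

An arithmetic stage multiplies bit lengths by at most a constant. All values in the chosen run are therefore at most $2^{2^{m'}}$ in absolute value, for a computable $m'=\mathrm{poly}(L)$. Lemma 3.2, applied with $m'$, gives the required $Q$-system. □

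## 5. Application problems

### 5.1. Polyhedral cones

For rational polyhedra the next lemma is classical [18]. A polyhedral cone that is semialgebraic over $\mathbb Q$ may, however, have irrational facets. We handle these with Kronecker's theorem, following the approach of [10].

**Lemma 5.1.** *If $K$ is polyhedral and semialgebraic over $\mathbb Q$, then $\mathrm{MI}(K)$ is in NP.*

**Proof:** By Tarski's transfer principle, $K$ has a linear description over a fixed real number field $F$. We encode elements of $F$ in a fixed rational basis. Linear algebra and sign tests then take polynomial time. By Cramer's rule, the usual polynomial relations between the sizes of inequalities and of generators [18, Chapter 10] hold over $F$.

Let $P$ be the polyhedron of an instance. A bar denotes projection onto the $p$ integer coordinates. A certificate consists of $z\in\mathbb Z^p$, points $x^j\in P$ and recession directions $r^i$ of $P$, with entries in $F$, such that
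$$\operatorname{aff}\{\bar x^j\}=z+W. \tag{5.1}$$
Here $W$ is the smallest rational subspace containing the $\bar r^i$. It is spanned by their rational component vectors, so (5.1) can be checked in polynomial time.

Suppose a certificate exists. By Kronecker's theorem, $\operatorname{cone}\{\bar r^i\}$ has a dense image in the torus $W/(W\cap\mathbb Z^p)$. The set $\operatorname{conv}\{\bar x^j\}$ has interior points in $z+W$. The sum of these two sets therefore contains an integer point, and this point lies in $\bar P$.

Conversely, let $y\in\bar P\cap\mathbb Z^p$. Describe $\bar P$ by inequalities of polynomial size each. Expand every inequality that is tight at $y$ into its rational component equations. These define a rational affine space $H$, and $\bar P$ contains a neighborhood of $y$ in $H$.

Write $\bar P\cap H=\operatorname{conv}\mathcal V+\operatorname{cone}\mathcal R$, with generators of polynomial size. Let the $\bar r^i$ be a maximal linearly independent subset of $\mathcal R$. Then $y+W\subseteq H$, so $\bar P\cap(y+W)$ has full dimension in $y+W$.

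Also $y\in\operatorname{conv}\mathcal V+W$, and $W$ has a basis of integer vectors of polynomial size. Subtracting an integer combination of these from $y$ gives an integer point $z\in y+W$ of polynomial size. The polyhedron $\bar P\cap(z+W)$ then contains at most $p+1$ points of polynomial size satisfying (5.1). These points and the $\bar r^i$ lift to points and recession directions of $P$ of polynomial size. □

### 5.2. The dichotomy

**Proof of Theorem 1.5:** Every $\mathrm{MI}(K)$ contains integer linear programming. In the polyhedral case, Lemma 5.1 therefore gives NP-completeness.

For any $K$ as in the theorem, the projection of (1.1) onto its integer variables is convex and has an existential formula of polynomial length. (We add a dummy integer variable if there is none.) Theorem 1.4 thus reduces $\mathrm{MI}(K)$ to ISOCP, and (A) places it in EXP.

Let $K$ be non-polyhedral. Theorem 1.4 turns any instance of ISOCP into an integer $Q$-system. By Theorem 1.3 with $\mathbb F=\mathbb Q$, each hyperbolic constraint can be replaced by a fixed rational $K$-system with continuous auxiliary variables. This reduces ISOCP to $\mathrm{MI}(K)$.

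Finally, the truth value of a quantified Boolean sentence $w$ is a small-space function of $w$. Compute it by Lemma 3.3, require the result to be $1$, and apply Lemma 3.2. This shows that ISOCP, and hence $\mathrm{MI}(K)$, is PSPACE-hard. □

### 5.3. Further conversions

Theorem 1.4 also applies when the cones are part of the input.

**Corollary 5.2.** *Exact mixed-integer feasibility with rational data is equivalent to ISOCP for each of the following classes:*

1. *semidefinite programs with matrices of arbitrary order;*
2. *programs over three-dimensional power cones with rational exponents given in binary;*
3. *copositive programs with matrices of arbitrary order.*

**Proof:** The three kinds of constraints can be written as
$$\exists V:\ X=VV^T;\qquad w^{2q}\le x^{2p}y^{2(q-p)},\ x,y\ge0;\qquad \forall v\ge0:\ v^TXv\ge0.$$
So Theorem 1.4 applies with $\omega=2$. Each class contains a fixed non-polyhedral cone, and Theorem 1.5 gives the reverse reduction. □

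**Corollary 5.3.** *Let $K$ be a closed convex semialgebraic cone that is not polyhedral. Then every SOCP-representable set is $K$-representable over $\mathbb R$. In particular, so is every closed convex semialgebraic subset of the plane.*

**Proof:** Quadratic cones of any dimension are represented by three-dimensional ones. Apply Theorem 1.3, and then Scheiderer's theorem [17]. □

## 6. Conclusion

Among closed convex semialgebraic cones, none has an expressive power strictly between linear programming and SOCP. Once unbounded integer variables are allowed, no such cone defined over $\mathbb Q$ gives a harder exact feasibility problem than the quadratic cone. Unless NP equals PSPACE, mixed-integer feasibility over such a cone is in NP precisely when the cone is polyhedral.

The position of the common non-polyhedral problem between PSPACE and EXP is not determined here. The only operation in Algorithm 4.2 that is not known to be small-space is the computation of shortest lattice vectors. A small-space algorithm for that task would make all the non-polyhedral problems above PSPACE-complete.
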